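# When Can Bounded-Degree Association Graphs Be Explained by Causes of Bounded Reach?

Claude

*Autonomous unpublished manuscript*

## Summary

Every pattern of zeros in a covariance matrix is implied by some directed acyclic graph with latent nodes. We ask when the matrix itself is generated exactly by causes that each affect a bounded number of observed variables. Consider a family of graphs of bounded degree, and correlation matrices on these graphs whose eigenvalues are bounded away from zero. All such matrices have explanations of this kind if and only if the family is *fragile*: deleting a random set, which contains each node with arbitrarily small probability, can reduce its treewidth to a constant. Necessity holds even for nonlinear mechanisms, and sufficiency needs no bound on the degrees. The same criterion governs normal concentration graphs when selection is admitted as a mechanism. As a by-product, the maximal and reduced uniform Roe algebras of a connected graph of bounded degree coincide only if the graph has property A.

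## 1 Introduction

The **covariance graph** of a random vector joins two variables when their covariance is nonzero. The **concentration graph** does the same for the inverse covariance matrix. Pearl and Wermuth [17] studied which of these graphs are implied by a directed acyclic graph, or **dag**. With latent nodes, every covariance graph qualifies, since one may place a hidden common cause on each edge.

This construction accounts for the missing edges, but it need not account for the observed correlations. Take the four-cycle with

$$R=\begin{pmatrix}1&t&0&-t\\ t&1&t&0\\ 0&t&1&t\\ -t&0&t&1\end{pmatrix}.$$

The matrix is positive definite for $|t|<1/\sqrt2$. Hidden causes on the edges produce it only for $|t|\le 1/2$, because in such a model the sign of any one correlation can be reversed without losing positive semidefiniteness. Causes acting on three variables produce it for every admissible $t$.

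Any matrix can be produced by causes acting on all the variables at once. Such a dag implies a complete covariance graph, and so gives no reason to expect a sparse one. We therefore measure an explanation by its **reach**, the largest number of observed variables affected by one cause.

Earlier work fixes the causes in advance or asks for equality of models. Drton and Yu [8] showed that linear latent causes on the cliques produce all matrices with a given graph exactly when the graph is chordal. Fox, Käufl and Drton [12] showed, for normal chain graph models with bidirected edges, that chordality of the bidirected part decides whether any latent dag has exactly the same model. Kela et al. [14] extended the underlying matrix decomposition to nonlinear mechanisms. Blekherman and Shu [3] bounded the error of clique decompositions for certain nonchordal graphs.

These results do not say how far a cause must reach once chordality fails. We address the following problems.

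- Given a family of association graphs, decide whether all its well-conditioned matrices have explanations of bounded reach, when they are read

  (i) as covariance matrices, explained by common causes,

  (ii) as concentration matrices, explained by selection on common responses.

- Given a single graph or matrix,

  (iii) construct an explanation of small reach,

  (iv) certify that none exists.

Theorem 1 solves (i) and (ii) for families of bounded degree. Theorem 2 gives a construction for (iii). Theorems 3 to 5 give certificates for (iv), and show that the graph parameter in that construction also bounds the worst-case reach from below when degrees are bounded. All proofs are in the Appendix.

## 2 Main Results

Graphs are finite and simple, except in Corollary 1. For a graph $G$ on the node set $V$ and $0<\varepsilon\le1$, let $\mathcal R(G,\varepsilon)$ be the set of symmetric matrices with unit diagonal, with zeros at all nonadjacent pairs, and with smallest eigenvalue at least $\varepsilon$.

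**Definition 1** (*reach*) A causal model is a finite dag on $V$ and any further latent nodes, in which each variable is a measurable function of its parents and its own disturbance. The disturbances are independent, and the observed variables have finite variances. The model has reach at most $r$ if each node has at most $r$ observed descendants, counting the node itself if it is observed.

**Definition 2** (*selection model*) A selection model of order $r$ is a dag on $V$ and finitely many binary nodes without children. Each node of $V$ has fewer than $r$ parents and a bounded conditional density. Each binary node has at most $r$ parents. The model generates the distribution of the variables in $V$ given that all binary nodes equal one.

**Definition 3** (*factor width* [4]) The factor width $w(R)$ of a positive semidefinite matrix $R$ is the least $r$ such that $R=\sum_j b_jb_j^{T}$ with at most $r$ nonzero entries in each $b_j$.

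**Lemma 1** *Let $R$ be positive definite.*

*(a) $R$ is the covariance matrix of a causal model of reach at most $r$ if and only if $w(R)\le r$. The model can then be taken linear and normal.*

*(b) If a selection model of order $r$ generates $N(0,R^{-1})$, then $w(R)\le r$. Conversely, such a model exists if $R-\eta I$ has factor width at most $r$ for some $\eta>0$.*

Part (a) is essentially the decomposition in [14]. We next define the graphical condition. The *width* of a graph is the least possible size of the largest clique in a chordal graph containing it, that is, its treewidth plus one.

**Definition 4** (*fragile family*) For $0<\delta<1$, let $\tau(G,\delta)$ be the least $t$ for which there is a random node set $Z$ such that $\Pr(v\in Z)\le\delta$ for every $v$ and $G-Z$ always has width at most $t$. Define $\kappa(G,\delta)$ in the same way, requiring instead that every component of $G-Z$ have at most $t$ nodes. A family $\mathcal G$ is fragile if $\sup_{G\in\mathcal G}\tau(G,\delta)<\infty$ for every $\delta$.

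Clearly $\tau\le\kappa$. Fragility is the fractional treewidth-fragility of Dvořák [9].

**Theorem 1** *For a family $\mathcal G$ of graphs of bounded degree, the following are equivalent.*

1. *$\mathcal G$ is fragile.*
2. *For every $\varepsilon$ there is an $r$ such that each $R\in\mathcal R(G,\varepsilon)$, $G\in\mathcal G$, is the covariance matrix of a causal model of reach at most $r$.*
3. *For every $\varepsilon$ there is an $r$ such that, for each $R\in\mathcal R(G,\varepsilon)$, $G\in\mathcal G$, a selection model of order $r$ generates $N(0,R^{-1})$.*
4. *For every $\beta>0$ there is a $g$ such that every subgraph of a member of $\mathcal G$ with no cycle of length at most $g$ has at most $1+\beta$ edges per node.*

*Statement 1 implies statements 2 and 3 without any bound on the degrees.*

The positive half rests on an explicit bound.

**Theorem 2** *Suppose every nonempty subgraph of $G$ has a node of degree at most $a$, where $a\ge1$. Then every $R\in\mathcal R(G,\varepsilon)$ satisfies*
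$$w(R)\le\tau\bigl(G,\varepsilon/(8a)\bigr).$$

**Example 1** For planar graphs we may take $a=5$. Following Baker [2], delete every $m$-th breadth-first layer, starting at a random one. Each remaining component lies in a planar graph of radius less than $m$, obtained by contracting the earlier layers. A planar graph of radius $q$ has treewidth at most $3q+1$ [18], so $\tau(G,1/m)\le3m$. Hence reach $3\lceil40/\varepsilon\rceil$ suffices for every planar covariance graph, whatever the number of variables. Lattices of fixed dimension are also fragile, as are all families that exclude a fixed minor [7, 9].

For problem (iv), let $\rho(R)$ be the largest eigenvalue of $|R-I|$, the matrix of absolute off-diagonal correlations. It is known that $\rho(R)\le1$ if and only if $w(R)\le2$ [4]. The same threshold governs positive definiteness on covering graphs [20]. The next theorem shows that, without short cycles, passing it requires exponentially large reach.

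**Theorem 3** *Let $R$ be a correlation matrix whose graph has no cycle of length at most $2L$, where $L\ge1$ is an integer. Then*
$$w(R)\ge\frac{\rho(R)^{L/4}}{2L}.$$

**Example 2** There are 10-regular graphs on arbitrarily many nodes $n$ whose shortest cycle has length of order $\log n$ [11]. Their edges can be signed so that the signed adjacency matrix $A$ has largest eigenvalue at most $2\sqrt9=6$ [16]. Put $R=I-tA$. For $t=0.10$, causes on the edges explain $R$. For $t=0.15$, the smallest eigenvalue is still at least $0.1$, but $\rho(R)=1.5$. For large $n$, every explanation, linear or not, then contains a cause of at least $n^{c}$ variables, where $c>0$ is a constant.

A general graph may have many short cycles, so that Theorem 3 does not apply to it directly. In bounded degree, however, the obstruction can always be found in a subgraph.

**Theorem 4** *For every $\Delta\ge2$ and $0<\delta<1$ there are $\beta,c,K_0>0$ with the following property. If $G$ has degrees at most $\Delta$ and $\kappa(G,\delta)>K$ for an integer $K\ge K_0$, then $G$ has a nonempty subgraph with at least $1+\beta$ edges per node and no cycle of length at most $c\log K$.*

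This is a finite relative of the theorem of Gaboriau and Lyons [13]. The closest finite result that we know is due to Kun [15], who finds graphs without short cycles in a bounded power of an expander. Here we need a subgraph of $G$ itself, under a weaker hypothesis.

**Theorem 5** *For every $\Delta\ge2$ and $0<\delta<1$ there are $\varepsilon,c>0$ with the following property. For every $G$ with degrees at most $\Delta$, some $R\in\mathcal R(G,\varepsilon)$ is nonzero on every edge of $G$ and satisfies*
$$w(R)\ge c\,\kappa(G,\delta)^{c}\ge c\,\tau(G,\delta)^{c}.$$

Thus, in bounded degree, $\tau$ determines the worst-case reach up to a power and a change of the tolerance. Neither depends on the number of variables.

The obstruction also has a consequence outside statistics. Let $X$ be an infinite connected graph of bounded degree. Let $\mathcal A(X)$ be the $*$-algebra of complex matrices indexed by its nodes whose entries are bounded and vanish for pairs beyond some distance. The *reduced* norm is the operator norm on $\ell^2(X)$. The *maximal* norm is the supremum over all $*$-representations. The two completions are the uniform Roe algebras.

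The graph has *property A* if, for all $q$ and $\delta>0$, some real positive semidefinite matrix in $\mathcal A(X)$ has unit diagonal and entries at least $1-\delta$ for all pairs within distance $q$ [23]. Property A implies that the two norms agree [21]. We know of no earlier proof of the converse, and its analogue for general étale groupoids is false [24].

**Corollary 1** *For an infinite connected graph $X$ of bounded degree, the maximal and reduced norms on $\mathcal A(X)$ agree if and only if $X$ has property A.*

## 3 Conclusions

For patterns of zeros, latent variables make all covariance graphs causally interpretable. For numerical values, families of bounded degree fall into two classes. On a fragile family, every well-conditioned matrix has an exact linear explanation of bounded reach. On any other family, some uniformly well-conditioned matrices require unbounded reach, even with nonlinear mechanisms. Concentration graphs divide in the same way when selection is admitted.

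The results have three limitations.

– The explanations in Theorem 2 obtain some zeros by cancellation among variables that share causes. By [8], this cannot always be avoided on a nonchordal graph.

– The lower bounds concern exact generation, and they persist under small errors in absolute row sums (see the remark in A.3). They do not persist under errors of fixed size in spectral norm. In bounded degree, if $p$ is a polynomial close to the square root and $U$ is standard normal, then $p(R)U$ has bounded reach and covariance close to $R$ in that norm.

– We prove that fragility is necessary only for bounded degree. Whether it is necessary for all families remains open.

## Appendix: Proofs

Write $\langle A,B\rangle=\sum_{u,v}A_{uv}B_{uv}$. The matrices of factor width at most $r$ are the sums, over sets $S$ of at most $r$ nodes, of positive semidefinite matrices supported on $S$. They form a convex cone, which is closed because the trace bounds each summand. Its dual consists of the symmetric matrices whose principal submatrices of order at most $r$ are positive semidefinite.

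### A.1 Proof of Lemma 1

(a) Take the Hoeffding decomposition $X_v=\sum_JX_v^J$ with respect to the disturbances, where $J$ ranges over sets of nodes of the dag. Components with different $J$ are orthogonal. Also, $X_v^J=0$ unless $v$ is a descendant of every member of $J$. Hence
$$R=\sum_{J\neq\emptyset}E\bigl[X^J(X^J)^T\bigr],$$
and each summand is positive semidefinite and supported on at most $r$ nodes. Conversely, if $R=\sum b_jb_j^T$, take $X=\sum b_jU_j$ with independent standard normal $U_j$.

(b) Suppose $R=\eta I+\sum b_jb_j^T$. Take independent variables $X_v\sim N(0,1/\eta)$, and let the $j$-th binary node equal one with probability $\exp(-(b_j^TX)^2/2)$. This generates $N(0,R^{-1})$.

Now suppose a selection model of order $r$ generates $N(0,R^{-1})$. For $r=1$ the variables are independent, so let $r\ge2$. The density is a product of bounded factors. Taking logarithms gives, almost everywhere,
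$$x^TRx+c_0=\sum_j\phi_j(x_{S_j}),\qquad \phi_j\ge0,\quad |S_j|\le r. \tag{1}$$
Each $\phi_j$ is at most the left side, so it is integrable under every nonsingular normal law.

If $w(R)>r$, some $M$ in the dual cone has $\langle R,M\rangle<0$. After adding a small multiple of $I$, we may assume its principal submatrices of order at most $r$ are positive definite. Fix $t>0$. For $|T|\le r$, let $\mu_T$ be the law under which $x_T\sim N(0,tM_{TT})$ and the other coordinates are independent standard normal. Define the signed measure
$$\mu=\sum_{|T|\le r}\ \sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\mu_{T'}.$$
Consider a function of $x_S$ with $|S|\le r$. Its integral under $\mu_{T'}$ depends only on $T'\cap S$. So the terms with $T\not\subseteq S$ vanish, and the rest sum to its integral under $\mu_S$. Integrating (1) under $\mu$ therefore gives $t\langle R,M\rangle+c_0\ge0$. This is false for large $t$. ∎

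### A.2 Proof of Theorem 2

The argument uses an entrywise multiplier, as is customary for property A. Put $\delta=\varepsilon/(8a)$, take $Z$ as in Definition 4, and let $k_{uv}=\Pr(u\notin Z,\ v\notin Z)\ge1-2\delta$. Define $R'_{uv}=R_{uv}/k_{uv}$. Then
$$R'_{vv}\ge1,\qquad |R'_{uv}-R_{uv}|\le4\delta|R_{uv}|.$$

We show that $R'$ is positive semidefinite. Order the nodes so that each has at most $a$ later neighbors, and write $u\to v$ if $v$ is a later neighbor of $u$. Greedy coloring gives a proper coloring with $a+1$ colors. Variables of one color are uncorrelated, so Bessel's inequality, applied to each color other than that of $v$, gives $\sum_{u\ne v}R_{uv}^2\le a$. For a unit vector $x$,
$$x^TR'x\ \ge\ \varepsilon-8\delta\sum_{u\to v}|x_uR_{uv}x_v|\ \ge\ \varepsilon-8\delta\Bigl(\sum_{u\to v}x_u^2\Bigr)^{1/2}\Bigl(\sum_{u\to v}R_{uv}^2x_v^2\Bigr)^{1/2}\ \ge\ \varepsilon-8\delta a=0.$$

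Let $R'_Z$ be $R'$ with the rows and columns in $Z$ set to zero. Then $R=E[R'_Z]$. A positive semidefinite matrix supported on a chordal graph is a sum of positive semidefinite matrices supported on its cliques [1]. Thus every $R'_Z$ has factor width at most $\tau(G,\delta)$, and so does $R$. ∎

### A.3 Proof of Theorem 3

Let $H$ have no cycle of length at most $2L$, and give its edges signs $s_{uv}=\pm1$. The sign of a walk is the product of its edge signs. Fix $0<\theta<1$. If $u$ and $v$ are at distance $d\le L$, let $M_{uv}$ be $\theta^d$ times the sign of the unique shortest path between them. Otherwise let $M_{uv}=0$. Truncated kernels of this kind were used for integrality gaps in [6].

**Lemma 2** *If $\zeta=2L^3r^4\theta^L\le1$, then every principal submatrix of $M+\zeta I$ of order at most $r$ is positive semidefinite.*

*Proof.* Let $|S|\le r$. Let $F$ consist of $S$ and all paths of length at most $L$ between its members. It has at most $m=r^2L$ nodes. Let $A_t(u,v)$ be the sum of the signs of the non-backtracking walks of length $t$ from $u$ to $v$ in $F$.

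Distinct non-backtracking walks of length at most $L$ from one node have distinct endpoints. So at most $m^{\lceil t/L\rceil}$ such walks of length $t$ start at any node. Since $m\theta^L\le1/2$,
$$\sum_{t>L}\theta^tm^{\lceil t/L\rceil}\le Lm\sum_{j\ge1}(m\theta^L)^j\le2Lm^2\theta^L=\zeta. \tag{2}$$
Thus $Q(y)=\sum_{t\ge0}y^tA_t$ is symmetric and continuous on $[0,\theta]$.

Let $D$ be the degree matrix of $F$. Extending walks by one step gives $A_2=A_1^2-D$ and $A_{t+1}=A_tA_1-A_{t-1}(D-I)$ for $t\ge2$. This yields the standard identity
$$Q(y)\bigl(I-yA_1+y^2(D-I)\bigr)=(1-y^2)I.$$
So $Q(y)$ is nonsingular throughout $[0,\theta]$. As $Q(0)=I$, the matrix $Q(\theta)$ is positive definite.

On $S\times S$, the terms of $Q(\theta)$ with $t\le L$ sum to $M$. By (2), the remaining terms form a symmetric matrix with absolute row sums at most $\zeta$. Hence $M_{SS}\succeq-\zeta I$. ∎

To prove the theorem, let $H$ be the graph of $R$, let $s_{uv}=-\operatorname{sign}R_{uv}$, and let $x\ge0$ be a unit eigenvector of $|R-I|$ for $\rho=\rho(R)$. Then
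$$\sum_{u,v}x_ux_vR_{uv}(M+\zeta I)_{uv}=1+\zeta-\theta\rho. \tag{3}$$
Take $r=w(R)$ and $\theta^L=1/(2L^4r^4)$, so that $\zeta=1/L$. By Lemma 2, the left side of (3) is nonnegative. Therefore
$$\rho^L\le(1+1/L)^L\cdot2L^4r^4\le(2Lr)^4.\qquad∎$$

**Remark.** Suppose $\rho>1$, and choose instead $\theta=(1+\rho)/(2\rho)$. If $2L^3r^4\theta^L\le\min\{1,(\rho-1)/4\}$, then (3) is at most $-(\rho-1)/4$. The same sum is nonnegative when $R$ is replaced by any $\Sigma$ with $w(\Sigma)\le r$. The entries of $M+\zeta I$ are at most 2 in absolute value, so some row of $\Sigma-R$ has absolute sum at least $(\rho-1)/8$.

### A.4 Proof of Theorem 4

We use a signed form of Cheeger's inequality, as in Trevisan [22]. An assignment $z$ of signs to nodes *violates* the edge $uv$ if $z_uz_v\ne s_{uv}$.

**Lemma 3** *Let $f$ be a real function on a signed graph with degrees at most $\Delta$. Suppose that, for every subset $S$ of the support of $f$ and every assignment of signs to $S$, the edges leaving $S$ and the violated edges inside $S$ together number at least $h|S|$. Then*
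$$\sum_{uv}(f_u-s_{uv}f_v)^2\ge\frac{h^2}{2\Delta}\sum_vf_v^2 .$$

*Proof.* Apply the hypothesis to $S_t=\{v:f_v^2>t\}$ with the signs of $f$, and integrate over $t>0$. If $s_{uv}f_uf_v\ge0$, the edge $uv$ is counted for a set of $t$ of length $|f_u^2-f_v^2|$. Otherwise the length is $\max(f_u^2,f_v^2)$. Both are at most $|f_u-s_{uv}f_v|(|f_u|+|f_v|)$. Hence
$$h\sum_vf_v^2\le\sum_{uv}|f_u-s_{uv}f_v|\,(|f_u|+|f_v|).$$
Apply the Cauchy–Schwarz inequality and $\sum_{uv}(|f_u|+|f_v|)^2\le2\Delta\sum_vf_v^2$. ∎

**Step 1: a subgraph in which small sets expand.** The passage from weights to counts in this step is known [10, 19], and we include a proof. Put
$$\eta=\delta/(3\Delta),\qquad T=\lceil3/\delta\rceil,\qquad h=\delta\eta^T/3.$$
We claim that $G$ has a nonempty subgraph $H_0$ in which every set $S$ of at most $K$ nodes has at least $h|S|$ leaving edges.

Suppose not. In any subgraph, we can then choose a nonempty set $S$ that fails this condition, delete its outside neighbors, set $S$ aside, and repeat. So every subgraph can be split into components of size at most $K$ by deleting at most a fraction $h$ of its nodes.

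Let $(m_v)$ be any probability vector on $V$. Delete the nodes of weight zero, and then proceed as follows.

1. Delete every $u$ that has a neighbor $v$ with $m_u\le\eta m_v$. The deleted weight is at most $\eta\Delta=\delta/3$.
2. Give $v$ the level $\lfloor\log_{1/\eta}m_v\rfloor$. The levels of remaining neighbors differ by at most one. Delete the lightest residue class of levels modulo $T$, which has weight at most $\delta/3$.
3. Within each remaining component, weights differ by a factor of at most $\eta^{-T}$. Split each component as above. The deleted weight is at most $h\eta^{-T}=\delta/3$.

So for every probability vector, some set of weight at most $\delta$ leaves components of size at most $K$. The minimax theorem gives $\kappa(G,\delta)\le K$, a contradiction.

Let $n$ be the number of nodes of $H_0$. We have $n>K$, since no edge leaves the whole node set. Let $P=I-\Lambda/(2\Delta)$, where $\Lambda$ is the Laplacian of $H_0$. This is a symmetric, positive semidefinite transition matrix. Put
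$$\lambda=1-h^2/(4\Delta^2),\qquad t_0=\log_{\Delta+1}K.$$
For $t\le t_0$, a ball of radius $t$ has at most $K$ nodes. By Lemma 3 with all edge signs positive, the restriction of $P$ to that ball has norm at most $\lambda$. A walk of $t$ steps from the center stays in the ball. Hence
$$\operatorname{tr}P^t\le n\lambda^t\qquad(0\le t\le t_0). \tag{4}$$

**Step 2: a sparse collection of random walks.** The use of such a collection is suggested by Bowen's finitary interlacements [5]. Put
$$B=\frac{1+\lambda}{1-\lambda},\qquad \ell=\lceil128B^7\rceil,\qquad \beta=\frac{3B^2}{\ell^2},\qquad g=\Bigl\lfloor\frac{t_0}{2\ell}\Bigr\rfloor.$$
Choose $K_0$ so large that $n\ge\ell^2$ and $g\ge\max(2,1/\beta)$. Then $g\ge c\log K$ for a constant $c=c(\Delta,\delta)>0$. Let
$$N=\lceil6B^2n/\ell^2\rceil+1,\qquad\text{so that}\qquad 2\beta n\le N\le8B^2n/\ell^2 .$$

Run $N$ independent walks with transition matrix $P$. Each has $\ell$ positions and a uniform starting node. Let $J$ be the graph on these $N$ walks in which two are adjacent if they visit a common node.

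Fix distinct walks $W^1,\dots,W^k$ with $2\le k\le2g$. Count the tuples of times $(p_i,p_i')_{i\le k}$ for which $W^i_{p_i'}=W^{i+1}_{p_{i+1}}$ for all $i$, with indices taken modulo $k$. By reversibility and (4), the expected count is
$$\sum_{p,p'}n^{-k}\operatorname{tr}P^{\sum_i|p_i-p_i'|}\le n\,(\ell B/n)^k. \tag{5}$$

For two walks, let $Y$ count the pairs of times at which their positions coincide. Then $EY=\ell^2/n$, and (5) with $k=2$ gives $EY^2\le\ell^2B^2/n$. The two walks are therefore adjacent with probability at least $(EY)^2/EY^2\ge\ell^2/(nB^2)$. So the expected number of edges of $J$ is at least $3N$.

Let $q=N\ell B/n$, so that $q\le8B^3/\ell\le1/2$. By (5), the expected number of cycles of $J$ of length at most $2g$ is at most
$$n\sum_{k\ge3}q^k\le2nq^3=2N\ell Bq^2\le128NB^7/\ell\le N.$$
We can thus fix the walks so that
$$|E(J)|-N-\#\{\text{cycles of }J\text{ of length at most }2g\}\ \ge\ N. \tag{6}$$

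**Step 3: transferring cycles to $G$.** For a graph $F$, let $\mathcal C(F)$ be its cycle space over the field with two elements. Let $\mathcal C_g(F)$ be the span of its cycles of length at most $g$. By (6),
$$\dim\mathcal C(J)/\mathcal C_{2g}(J)\ge N.$$

Now let $F\subseteq H_0$ consist of the nodes visited and the edges traversed by the walks. For each node $x$ of $F$ choose a walk $W_x$ visiting it, and for each edge $e$ choose a walk $W_e$ traversing it. Write $[W,W']$ for an edge of $J$, with $[W,W]=0$. Define a linear map on edge sets by
$$\Phi(e)=[W_x,W_e]+[W_e,W_y]\qquad(e=xy).$$
A cycle of length $k$ maps to the edge sum of a closed walk of length at most $2k$. Hence $\Phi$ induces a map
$$\mathcal C(F)/\mathcal C_g(F)\longrightarrow\mathcal C(J)/\mathcal C_{2g}(J).$$

We show that this map is onto. Write $\equiv$ for equality modulo the triangles of $J$, which lie in $\mathcal C_{2g}(J)$. Three walks through one node satisfy $[W,W']+[W',W'']\equiv[W,W'']$. Consequently, whenever $W$ traverses $e=xy$,
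$$\Phi(e)\equiv[W_x,W]+[W,W_y].$$
By telescoping, the same formula holds for any stretch of $W$ between nodes $x$ and $y$.

Given a cycle $W^1,\dots,W^k$ of $J$, choose a node $x_i$ common to $W^i$ and $W^{i+1}$. Join $x_{i-1}$ to $x_i$ along $W^i$. The edge sum of the resulting closed walk lies in $\mathcal C(F)$, and its image is congruent to
$$\sum_i\bigl([W^i,W_{x_i}]+[W_{x_i},W^{i+1}]\bigr)\equiv\sum_i[W^i,W^{i+1}].$$
This is the given cycle. Therefore $\dim\mathcal C(F)-\dim\mathcal C_g(F)\ge N$.

**Step 4: removing short cycles.** As long as a cycle of length at most $g$ remains in $F$, choose one and delete one of its edges. Each chosen cycle contains an edge absent from all later ones, so the chosen cycles are linearly independent. There are thus at most $\dim\mathcal C_g(F)$ deletions, and each lowers the dimension of the cycle space by one. The final dimension is at least $N$.

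Discard the components that are trees, and call the result $H$. Each of its components has more than $g$ nodes, so there are at most $n/g$ of them. Hence
$$|E(H)|-|V(H)|\ge N-n/g\ge\beta n\ge\beta|V(H)|.\qquad∎$$

### A.5 Proofs of Theorems 5 and 1

**Lemma 4** *For every $\Delta\ge2$ and $\beta>0$ there is a $\gamma>0$ with the following property. If a nonempty graph $H$ has degrees at most $\Delta$ and at least $1+\beta$ edges per node, then some $R\in\mathcal R(H,\gamma^2)$ has $\rho(R)=1+\gamma$.*

*Proof.* Let $H$ have $n$ nodes. Choose $0<h<1$ with $(e\Delta/h)^h<2^\beta$. Given edge signs, let $b(U)$ be the least number of edges inside $U$ violated by an assignment of signs to $U$. The number of signings with $b(V(H))\le hn$ is at most
$$2^n\sum_{i\le hn}\binom{\Delta n}{i}\le2^n(e\Delta/h)^{hn}<2^{|E(H)|}.$$
Fix a signing with $b(V(H))>hn$, and let $U$ be a minimal nonempty set with $b(U)\ge h|U|$.

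For nonempty $S\subseteq U$, minimality gives $b(U\setminus S)\le h|U\setminus S|$. Combine an optimal assignment on $U\setminus S$ with any assignment on $S$. At least $h|U|$ edges inside $U$ are violated, so at least $h|S|$ of these meet $S$. Thus the graph induced on $U$ satisfies the hypothesis of Lemma 3 for every $f$. In particular it has no isolated nodes.

Let $D$ and $A$ be its degree matrix and signed adjacency matrix, and put $\gamma=h^2/(2\Delta^2)$. Lemma 3 gives $D-A\succeq\gamma D$. Define
$$R=I-(1+\gamma)D^{-1/2}AD^{-1/2}$$
on $U$, and extend it by the identity to the other nodes. Its eigenvalues are at least $1-(1+\gamma)(1-\gamma)=\gamma^2$. The largest eigenvalue of $D^{-1/2}|A|D^{-1/2}$ is one, so $\rho(R)=1+\gamma$. ∎

*Proof of Theorem 5.* Take $\beta$ and $K_0$ from Theorem 4, take $\gamma$ from Lemma 4, and put $\varepsilon=\gamma^2/2$. Suppose first that $K=\kappa(G,\delta)-1\ge K_0$. Apply Lemma 4 to the subgraph given by Theorem 4, and extend the matrix by the identity. Theorem 3, with $L$ of order $\log K$, gives
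$$w(R)\ge(1+\gamma)^{L/4}/(2L)\ge c\,\kappa(G,\delta)^c$$
for a suitable $c>0$. If $K<K_0$, take $R=I$, decreasing $c$ if necessary.

Finally, put small nonzero entries on the unused edges of $G$. If they are small enough, the eigenvalues stay above $\varepsilon$. The factor width does not decrease, because the cones of bounded factor width are closed. ∎

*Proof of Theorem 1.* Assume statement 1, with no bound on the degrees. Let $t=\sup_G\tau(G,1/4)$. The corresponding deletion retains each edge with probability at least $1/2$, and a graph of width at most $t$ has at most $t$ edges per node. So every subgraph of a member of $\mathcal G$ has at most $2t$ edges per node, and Theorem 2 applies with $a=4t$. Lemma 1(a) gives statement 2. For statement 3, apply Theorem 2 to
$$\frac{R-(\varepsilon/2)I}{1-\varepsilon/2}\in\mathcal R(G,\varepsilon/2)$$
and use Lemma 1(b).

Now let the degrees be bounded. By Lemma 1, either of statements 2 and 3 bounds $w$ on $\mathcal R(G,\varepsilon)$, uniformly in $G$, for each $\varepsilon$. If statement 4 failed for some $\beta$, Lemma 4 and Theorem 3 would contradict this bound at $\varepsilon=\gamma^2$. So each of statements 2 and 3 implies statement 4.

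If statement 1 fails, then $\kappa(G,\delta)$ is unbounded for some $\delta$. By Theorem 4, statement 4 fails. ∎

### A.6 Proof of Corollary 1

By [21], it suffices to show that the norms differ when $X$ lacks property A.

Suppose first that, for each $\delta$, the numbers $\kappa(G,\delta)$ are bounded over the finite subgraphs $G$ of $X$. Compactness then gives a random set $Z$ with $\Pr(v\in Z)\le\delta$ such that the components of $X-Z$ have bounded size. Consider the probability that $u$ and $v$ are equal or lie in one such component. This is a positive semidefinite matrix in $\mathcal A(X)$ with unit diagonal. Its entries are at least $1-(q+1)\delta$ within distance $q$. So $X$ has property A.

If $X$ lacks property A, Theorem 4 therefore gives finite subgraphs with at least $1+\beta$ edges per node whose shortest cycles have lengths tending to infinity. Their sizes also tend to infinity. By passing to a subsequence, deleting the nodes of earlier members and halving $\beta$, we may take them disjoint. Call them $H_i$, and let $H_i$ have no cycle of length at most $2L_i$, where $L_i\to\infty$.

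Let $R_i$ be given by Lemma 4. Let $R\in\mathcal A(X)$ be their direct sum, extended by the identity. It is positive on $\ell^2(X)$. Fix $\theta<1$ with $\theta(1+\gamma)>1$, and define $M^{(i)}$ and $x^{(i)}$ from $R_i$ as in A.3. Along a free ultrafilter, put
$$\varphi(T)=\lim_i\sum_{u,v\in V(H_i)}x^{(i)}_ux^{(i)}_v\,T_{uv}\,M^{(i)}_{uv}\qquad(T\in\mathcal A(X)).$$
The sums are bounded, because $T$ has bounded entries and boundedly many nonzero entries in each row and column.

If each row of $T$ has at most $r$ nonzero entries, then $T^*T$ is a sum of positive semidefinite matrices supported on at most $r$ nodes. Since $2L_i^3r^4\theta^{L_i}\to0$, Lemma 2 gives $\varphi(T^*T)\ge0$. Also,
$$\varphi(I)=1,\qquad\varphi(R)=1-\theta(1+\gamma)<0.$$

The algebra $\mathcal A(X)$ is spanned by unitaries. Indeed, coloring the edges of a power of $X$ writes each element as a finite sum of bounded diagonal matrices times permutation matrices of bounded displacement. Each bounded diagonal matrix is in turn a linear combination of unitary ones. The Gelfand–Naimark–Segal construction applied to $\varphi$ therefore gives a representation by bounded operators.

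Let $b$ be the reduced norm of $R$. The reduced norm of $bI-R$ is at most $b$, while its maximal norm is at least $\varphi(bI-R)>b$. ∎
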